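# Attaining the Bayes risk of semi-supervised multitask learning with unknown task correlations and $\sqrt{TD}$ labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Couillet predicted the Bayes risk of a fixed number $T$ of semi-supervised Gaussian mixture tasks in dimension $D\to\infty$, assuming replica symmetry and known task correlations. We give an algorithm that attains their formula on every task without knowing any model parameter. It runs in nearly linear time, works for arbitrary bounded means, allows $T=o(D)$, and needs only about $\sqrt{TD}$ labels per task. We prove a matching finite-sample lower bound for learners who know the correlations, with no replica symmetry assumption. With polynomially fewer labels, there are instances where the formula is still attainable in exponential time but all low-degree polynomials fail.

## 1 INTRODUCTION

A classifier with few labels has two other sources of information: unlabeled data and related tasks. Nguyen and Couillet (2023) quantified their joint value in a Gaussian mixture model, through a fixed point formula for the Bayes risk of each task. Their derivation is heuristic, the number of tasks is fixed, and the learner is given the task correlations. Their optimal algorithm requires fully labeled data.

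With many tasks, the correlations amount to about $T^2/2$ unknown parameters. In this work we ask whether the predicted risk can still be reached, at what computational cost, and with how many labels.

**Contributions and related works.**

First, we show that $\sqrt{TD}\log(eD/T)$ labels per task, times a factor depending on the desired accuracy, suffice for a parameter-free algorithm to reach the formula. The proportion of labeled data may tend to zero, and no gap from a phase transition is assumed.

Second, we prove that knowing the correlations does not allow a better error on any task. Together, the two bounds establish the prediction of Nguyen and Couillet and extend it to $T=o(D)$.

Third, we show that the order $\sqrt{TD}$ cannot be polynomially improved by low-degree methods.

The case $T=1$ is due to Lelarge and Miolane (2019). For a fixed number of coupled spiked matrices, Reeves (2020) obtains information-theoretic limits, Rossetti and Reeves (2023) analyze approximate message passing (AMP), and Nandy and Ma (2024) run AMP with estimated priors. Yang et al. (2026) and Du et al. (2026) find sharp spectral thresholds, again for a fixed number of views. For multitask mixtures with fixed $T$, Tiomoko et al. (2021) treat the supervised case, and Léger and Couillet (2024) optimize a linear method that uses a positive proportion of labels. Tian et al. (2022) and Chakraborty and Nandy (2026) study minimax rates and thresholds rather than exact risks. Azar and Nadler (2024) show that labels can close a computational gap in a single sparse task. To our knowledge, no earlier algorithm is proved to attain the exact semi-supervised risk for growing $T$, and the threshold $\sqrt{TD}$ is new.

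Several tools are borrowed. Our algorithm is a relative of AMP with orthogonalized iterates (Montanari and Wu, 2022). We analyze it by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), in a finite-sample form close to that of Li and Wei (2022). The difference is that we calibrate every step on held-out labels, so errors do not accumulate. The lower bound combines the van Trees argument (Gill and Levit, 1995) with averaging over revealed information (Montanari, 2008). The hardness proof starts from the cumulant bound of Schramm and Wein (2022).

**Notation:** $D_\gamma$ is the diagonal matrix with diagonal $\gamma$, and $\Pi_S$ is the orthogonal projection onto $S$. Matrix norms are operator norms. Vector inequalities and $\tanh$ act entrywise. The letter $C$ denotes constants depending only on the bound $\Lambda$ below.

## 2 MODEL

Task $t\in[T]$ has $N_t$ points in $\mathbb R^D$,
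$$Y_{ti}=\sigma_t(V_{ti}\mu_t+Z_{ti}),$$
with independent uniform signs $V_{ti}$ and independent $Z_{ti}\sim\mathcal N(0,I_D)$. The labels of $n_t$ of these points are observed. Put
$$n=\min_t n_t,\qquad \eta=\min_t n_t/N_t,\qquad \mu=(\mu_1,\dots,\mu_T)\in\mathbb R^{D\times T},\qquad M=\mu^\top\mu .$$
For some $\Lambda\ge1$ we assume
$$T\le D,\qquad N_t\le\Lambda D,\qquad \|\mu_t\|^2\le\Lambda .$$
The *error* of a classifier on task $t$ is its probability of misclassifying a new point of that task, given the training data.

The *Bayes risk* $R_t^*$ is the smallest expected error when $M$ and $(\sigma_t)$ are known and $\mu$ is a uniformly random rotation of a matrix with Gram matrix $M$. With $U_t=\sigma_t\mu_t$ of unit norm, this is the model of Nguyen and Couillet, conditioned on the numbers of labels.

## 3 RESULTS

Let $\Phi$ be the standard normal distribution function. For $q\ge0$, $\gamma\in\mathbb R_+^T$ and $Z\sim\mathcal N(0,1)$, set
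$$R(q)=1-\Phi(\sqrt q),\qquad F(q)=\mathbb E\tanh(q+\sqrt qZ),\qquad G_t(\gamma)=[M-M(I+D_\gamma M)^{-1}]_{tt}.$$
The function $R$ is decreasing and convex. The function $F$ is strictly increasing and concave (Deshpande et al., 2015). It satisfies $q/(1+q)\le F(q)\le\min(q,1)$, so it is $1$-Lipschitz. With $A=\mu D_\gamma\mu^\top$,
$$G_t(\gamma)=\langle\mu_t,A(I+A)^{-1}\mu_t\rangle=\min_{z\in\mathbb R^D}\Big\{\|\mu_t-z\|^2+\sum_s\gamma_s\langle\mu_s,z\rangle^2\Big\},\tag{1}$$
$$M_{tt}-G_t(\gamma)=\langle\mu_t,(I+A)^{-1}\mu_t\rangle=\min_{c\in\mathbb R^T}\big\{\|\mu_t-\mu D_\gamma^{1/2}c\|^2+\|c\|^2\big\}.\tag{2}$$
By (1), $G_t$ is nondecreasing and concave, $G_t(0)=0$ and $G_t\le\Lambda$.

**Definition 3.1.** Let
$$\Psi_t(\gamma)=\frac{n_t+(N_t-n_t)F(G_t(\gamma))}{D}.$$
For $n\ge1$ and $\rho>0$, let $\gamma(\rho)$ be the unique solution of $\gamma=\rho\Psi(\gamma)$ (Lemma 6.1), and put $q_t(\rho)=G_t(\gamma(\rho))$.

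For $\rho=1$ these are the equations of Nguyen and Couillet, with $\gamma_t=\alpha_tq_{vt}$ and $q_t(1)=q_{ut}$ in their notation. The parameter $\rho$ multiplies all sample sizes.

**Theorem 1.** *There is $C_0=C_0(\Lambda)$ with the following property. Let $0<\delta\le1/16$ and*
$$n\ \ge\ C_0\,\delta^{-3}\sqrt{TD}\,\log(eD/T).\tag{3}$$

*i) For every $\mu$ and $(\sigma_t)$, with probability at least $1-\delta$, the algorithm of Section 4.1 has error at most*
$$R\big(q_t(1-4\delta)\big)+\delta$$
*on all tasks $t$ simultaneously. Its only inputs are the data and $\delta$. It uses $O\big(\delta^{-1}\log(eD/T)\,D\sum_tN_t\big)$ operations.*

*ii) For every $M$ and every $t$,*
$$R_t^*\ \ge\ R\big(q_t(1+4\delta)\big)-\delta .$$

The next result concerns fewer labels. Fix $\lambda>0$, and let $D,n\to\infty$ with $T\le D$ and
$$L:=\min\big\{T^{1/4},\,(\sqrt{TD}/n)^{1/3}\big\}\to\infty .$$
Give each task $n$ labeled and $m=\lfloor D/L\rfloor$ unlabeled points, with $\sigma_t=1$. Let $r$ be the smallest odd integer with $r\ge T/L^2$, and draw
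$$\mu=\sqrt{\lambda/(Dr)}\;BW,$$
where $B\in\{\pm1\}^{D\times r}$ and $W\in\{\pm1\}^{r\times T}$ are independent and uniform. The learner knows this prior but not $M$.

**Theorem 2.** *In this setting:*

*i) $\|\mu_t\|^2\to\lambda$ and $q_t(1)\to\lambda$ in probability, uniformly in $t$.*

*ii) An exponential-time classifier has expected error $R(\lambda)+o(1)$ on task 1.*

*iii) Let $f$ be a polynomial of degree at most $L^{1/15}$ in the training points and a new point of task 1, with coefficients depending arbitrarily on the observed labels. Then, uniformly in $f$,*
$$\mathbb E[fV_{\rm new}]\le o(1)\,(\mathbb Ef^2)^{1/2}.$$

*Remark 3.1.* If $T\ge D^c$ and $n\le D^{-c}\sqrt{TD}$, part (iii) excludes degree $D^{c/60}$. This is an unconditional statement about polynomials, but only evidence about general efficient algorithms. The instance has $N_t=o(D)$, which Theorem 1 allows.

## 4 CONSEQUENCES

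### 4.1 Semi-supervised learning without parameters

Set
$$K=\lceil\delta^{-1}\log(eD/T)\rceil,\qquad n_0=\lfloor\delta n/(6K)\rfloor .$$
For large $C_0$, condition (3) gives $n_0\ge\delta n/(12K)\ge1$, $K\le D$ and $TK\le n$. In each task, whose index we omit, split the labeled points into four groups.

- Two points give $\hat\sigma^2=\|V_1Y_1-V_2Y_2\|^2/(2D)$.
- There are $2K+1$ batches of size $n_0$. A *fresh mean* is the average of $V_iY_i$ over a batch not used before.
- Another $Kn_0$ points are stacked with the unlabeled ones into an $m\times D$ matrix $Y$, where $m=N_t-n_t+Kn_0$. Draw lists $I_1,\dots,I_K$, each of $n_0$ independent uniform indices in $[m]$. Using only these lists, order the rows so that every drawn index carries a labeled point. As the points are i.i.d., $Y$ and its label vector $V$ are independent of the lists.
- The remaining $n_t'\ge(1-\delta)n_t$ points give the vector $\sum_iV_iY_i$.

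Let $S_0$ be the span of the $T$ vectors from the last group. For $k=1,\dots,K$, perform steps 1–3 in each task, then step 4.

1. Project a fresh mean onto $S_{k-1}$. Orthonormalize the result against $a_1,\dots,a_{k-1}$ to obtain $a_k\in\mathbb R^D$. Let $\hat x_k$ be the inner product of $a_k$ with another fresh mean.
2. With $Q_{k-1}$ the projection onto the span of $b_1,\dots,b_{k-1}$, compute
$$\hat c_k=(I-Q_{k-1})Ya_k+\hat x_k\sum_{j<k}\hat y_jb_j,\qquad f_k=\tanh\Big(\hat\sigma^{-2}\sum_{j\le k}\hat x_j\hat c_j\Big).$$
3. Orthonormalize $f_k$ against $b_1,\dots,b_{k-1}$ to obtain $b_k\in\mathbb R^m$. Put $\hat y_k=(m/n_0)\sum_{i\in I_k}V_ib_{ki}$.
4. Let $S_k$ be the span of $S_{k-1}$ and the vectors $a_k$, $Y^\top b_k$ of all tasks.

If an orthogonalization returns zero, take any unit vector orthogonal to the previous ones. Finally, let $\hat u_t$ be the projection onto $S_K$ of the last fresh mean of task $t$, and classify by $\operatorname{sgn}\langle Y_{\rm new},\hat u_t\rangle$.

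The tasks interact only through $S_k$, whose dimension is at most $3TK$. Maintaining a basis and projecting cost $O(T^2K^2D)$ in total. Since $TK\le n$, the whole cost is $O(KD\sum_tN_t)$.

### 4.2 Growing number of tasks

**Corollary 1.** *Under (3), both $R_t^*$ and the expected error of the algorithm lie within $4\delta/\eta$ of $R(q_t(1))$. In particular, if $n\ge cD$ for a fixed $c>0$, both equal*
$$R(q_t(1))+O\big((T/D)^{1/6}\log^{1/3}(eD/T)\big),$$
*uniformly in $t$ and $M$.*

Here the expectation includes the prior of Section 2. The corollary follows from Theorem 1 and Lemma 6.1(ii).

The bounds can also be compared when $\eta\to0$. Suppose (3) holds with $3C_0$. Consider the Bayes rule that knows $M$ but keeps only a fraction $1-8\delta$ of the labeled and unlabeled points of each task. Since $(1+4\delta)(1-8\delta)\le1-4\delta$, Theorem 1 and Lemma 6.1(i) show that our expected error exceeds its risk by at most $3\delta$, on every task.

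### 4.3 Fixed number of tasks

When $M$ is known, some tasks may have no labels. Call two tasks *connected* if they are equal or joined by a chain of nonzero entries of $M$.

**Corollary 2.** *Fix $T$ and $M$, and let $N_t/D\to\alpha_t>0$ and $n_t/N_t\to\eta_t$. Let $\gamma^*$ be the largest solution of*
$$\gamma_t=\alpha_t\big(\eta_t+(1-\eta_t)F(G_t(\gamma))\big),\qquad t\in[T].$$
*If $t$ is connected to a task $s$ with $\eta_s>0$, then $R_t^*\to R(G_t(\gamma^*))$.*

This is the result predicted by Nguyen and Couillet. It is proved in Appendix A. Some hypothesis on labels is needed: if no task connected to $t$ has a label, flipping all means and labels in that component shows that $R_t^*=1/2$.

## 5 CAVITY ARGUMENT

Two inequalities replace the replica symmetry assumption. Neither requires concentration of overlaps. The first describes the addition of a point.

**Lemma 5.1.** *Let $\xi$ be a bounded random vector and $\mathcal F$ a $\sigma$-field. Let the uniform sign $V$ and the standard Gaussians $Z\in\mathbb R^D$, $z\in\mathbb R$ be independent of each other and of $(\xi,\mathcal F)$. Put $\hat\xi=\mathbb E[\xi|\mathcal F]$ and $p=\mathbb E\|\hat\xi\|^2$, and suppose $\mathbb E\|\mathbb E[\xi|\mathcal F,\xi+Z]\|^2\le p+\Delta$.*

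*i) Every estimator of $V$ from $(\mathcal F,V\xi+Z)$ errs with probability at least $R(p)-\sqrt\Delta/2$.*

*ii) For $\theta\ge0$ and $0<\delta\le1$,*
$$\mathbb E\big[\mathbb E[V\mid\mathcal F,V\xi+Z,\sqrt\theta V+z]^2\big]\le(1+\delta)F(p)+2\theta+4\Delta/\delta .$$

*Proof.* Condition on $\mathcal F$. Let $P$ be the law of $\xi+Z$ and let $P^\circ=\mathcal N(\hat\xi,I)$. The I-MMSE formula $I(\xi;\xi+Z)=\frac12\int_0^1\mathrm{mmse}(s)\,ds$ (Guo et al., 2005) gives
$$\mathrm{KL}(P\|P^\circ)=\tfrac12\mathbb E\|\xi-\hat\xi\|^2-I(\xi;\xi+Z)=\tfrac12\int_0^1\mathbb E\big\|\mathbb E[\xi|\sqrt s\,\xi+Z]-\hat\xi\big\|^2ds .$$
The integrand is nondecreasing in $s$. Averaging over $\mathcal F$ yields $\mathbb E\,\mathrm{KL}(P\|P^\circ)\le\Delta/2$.

The conditional error is at least $R(\|\hat\xi\|^2)-\mathrm{TV}(P,P^\circ)$. Pinsker's and Jensen's inequalities give (i).

For (ii), let $H^2(P_1,P_2)=\frac12\int(p_1-p_2)^2/(p_1+p_2)$. Then $H$ is a metric (Le Cam, 1986), and $H^2\le\int(\sqrt{p_1}-\sqrt{p_2})^2\le\mathrm{KL}$. Given $\mathcal F$, the mean square of the posterior mean of $V$ equals $H^2$ between the laws of the new observations under $V=1$ and $V=-1$. With $\hat\xi$ in place of $\xi$, it would equal $F(\|\hat\xi\|^2+\theta)$. By the triangle inequality it is therefore at most
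$$\Big(F(\|\hat\xi\|^2+\theta)^{1/2}+2\,\mathrm{KL}(P\|P^\circ)^{1/2}\Big)^2\le(1+\delta)F(\|\hat\xi\|^2+\theta)+\frac8\delta\mathrm{KL}(P\|P^\circ).$$
Take expectations and use that $F$ is concave and $1$-Lipschitz. ∎

The second inequality describes the revelation of a coordinate. Work under the prior of Section 2 and condition (3), with $\sigma_t=1$. Put $J=\lceil\sqrt{D/\delta}\rceil$ and $\theta=D^{-1/2}$. Since $n\le\Lambda D$, condition (3) makes $J/(\delta D)$ as small as we wish.

For $0\le\ell\le J$, let $\mathcal F_\ell$ be generated by the training data together with:

- an observation $\sqrt\theta V_{ti}+z'_{ti}$ for each original point, with independent standard Gaussian noises;
- $\ell$ additional labeled points in each task;
- the first $\ell$ rows of $\mu$.

With $V_t\in\{\pm1\}^{N_t}$ the original label vector, define
$$p_t^\ell=\mathbb E\|\mathbb E[\mu_t|\mathcal F_\ell]\|^2,\qquad \nu_t^\ell=\mathbb E\|\mathbb E[V_t|\mathcal F_\ell]\|^2 .$$

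**Lemma 5.2.** *For $\ell<J$ and every $t$,*
$$p_t^\ell\le G_t\Big(\tfrac{1+2\delta}{D}\big(\nu_s^{\ell+1}+CJ\big)_{s\in[T]}\Big)+\frac{C(J+T/\delta)}{D}.$$

*Proof.* Until the last step, condition on the first $\ell$ rows of $\mu$. The remaining block $\mu'$ has $d=D-\ell$ rows, a fixed Gram matrix $M'$, and a rotation invariant law. Let $x\in\mathbb R^T$ be the row of index $j=\ell+1$, so that $\mathbb Exx^\top=M'/d$. Put $\hat x_t=\mathbb E[x_t|\mathcal F_\ell]$. By exchangeability of the rows, the mean square error for $\mu_t$ is
$$\mathcal E_t=d\,\mathbb E(x_t-\hat x_t)^2 .$$

*Step 1: integration by parts.* Fix $a\in\mathbb R^T$, and put $u=\mu'a$ and $v=M'a$. For a smooth function $f(\mu')$, let $\dot f$ be its derivative in the direction
$$(e_ju^\top-ue_j^\top)\mu'=e_jv^\top-ux^\top .$$
For $i\ne j$, let $\partial_i$ be the derivative along the rotation generated by $e_je_i^\top-e_ie_j^\top$. Then $\dot f=\sum_{i\ne j}u_i\partial_if$ and $\partial_iu_i=-u_j$. Invariance gives $\mathbb E\,\partial_i(u_if)=0$, hence
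$$\mathbb E\dot f=(d-1)\,\mathbb E[u_jf].$$

Take $f=\mathbb E[\hat x_t|\mu']$. Differentiating the Gaussian likelihood gives $\dot f=\mathbb E[\hat x_t\Sigma\,|\,\mu']$, where
$$\Sigma=\Sigma_1-\Sigma_2,\qquad \Sigma_1=\sum_sv_s\zeta_{sj},\qquad \Sigma_2=\sum_sx_s\langle\zeta_s,u\rangle .$$
Here $\zeta_s=\sum_iV_{si}Z_{si}$ is summed over all $N_s+\ell$ points and restricted to the last $d$ coordinates. Since $\mathbb E[\Sigma|\mu']=0$,
$$\mathbb E\Big[(x_t-\hat x_t)\Big(u_j-\frac{\Sigma}{d-1}\Big)\Big]=\mathbb E[x_tu_j]=\frac{v_t}d .$$

Let $\mathcal G=\mathcal F_\ell\vee\sigma(x)\subset\mathcal F_{\ell+1}$. We may replace $\Sigma$ by $\mathbb E[\Sigma|\mathcal G]$, which is orthogonal to $u_j=\langle x,a\rangle$. The inequality $2yz\le y^2+z^2$ gives
$$\mathcal E_t\ge2v_t-a^\top M'a-\frac d{(d-1)^2}\,\mathbb E\big[\mathbb E[\Sigma|\mathcal G]^2\big].\tag{4}$$

*Step 2: the score.* Directly,
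$$\mathbb E\Sigma_2^2=a^\top M'a\sum_s(N_s+\ell)\,\mathbb Ex_s^2\le CT\,a^\top M'a .$$

For $\Sigma_1$, write the $j$-th coordinates of the original points of task $s$ as $x_sV_s+z_s$. With $w_s=(\theta+x_s^2)^{1/2}$, define
$$z_s^\parallel=\frac{x_sz_s+\sqrt\theta z_s'}{w_s},\qquad z_s^\perp=\frac{\sqrt\theta z_s-x_sz_s'}{w_s}.$$
Given $x$, observing $x_sV_s+z_s$ and $\sqrt\theta V_s+z_s'$ is equivalent to observing $w_sV_s+z_s^\parallel$ and $z_s^\perp$. The vectors $z_s^\perp$ are standard Gaussian and independent of $\mu$, the labels and all the other noises. Now
$$\Sigma_1=\sum_sv_s\frac{\sqrt\theta}{w_s}\langle V_s,z_s^\perp\rangle+\Sigma',$$
where $\Sigma'$ collects the terms $v_s(x_s/w_s)\langle V_s,z_s^\parallel\rangle$ and those of the additional points. Thus
$$\mathbb E\Sigma'^2\le\sum_sv_s^2\big(N_s\mathbb Ex_s^2/\theta+\ell\big)\le CJ\|v\|^2 .$$
Neither $\mathbb E[V_s|\mathcal G]$ nor $\mathbb E[\Sigma'|\mathcal G]$ depends on $z^\perp$. All cross terms therefore vanish, and
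$$\mathbb E\big[\mathbb E[\Sigma_1|\mathcal G]^2\big]\le\sum_sv_s^2\big(\mathbb E\|\mathbb E[V_s|\mathcal G]\|^2+CJ\big).$$

*Step 3: optimization.* Insert these bounds in (4), using $(y-z)^2\le(1+\delta)y^2+2z^2/\delta$. We get
$$\mathcal E_t\ge2v_t-(1+\beta)\,a^\top M'a-\sum_s\tilde\gamma_sv_s^2,$$
where
$$\beta=\frac{CT}{\delta D},\qquad \tilde\gamma_s=\frac{1+2\delta}D\big(\mathbb E\|\mathbb E[V_s|\mathcal G]\|^2+CJ\big).$$
Maximizing over $a$ gives
$$\mathcal E_t\ge(1+\beta)^{-1}\langle\mu_t',(I+\mu'D_{\tilde\gamma}\mu'^\top)^{-1}\mu_t'\rangle .$$

Let $w$ be the squared norm of the first $\ell$ rows of an orthonormal basis matrix of the column space of $\mu$. Then $M'\succeq(1-w)M$. The minimum in (2) now shows that
$$\mathcal E_t\ge\frac{1-w}{1+\beta}\big(M_{tt}-G_t(\tilde\gamma)\big),$$
so $M_{tt}-\mathcal E_t\le G_t(\tilde\gamma)+\Lambda(\beta+w)$.

Finally, average over the revealed rows. The usual net bound for a corner of a Haar orthogonal matrix gives $\mathbb Ew\le C(\ell+T)/D$. Concavity and monotonicity of $G_t$, with $\mathcal G\subset\mathcal F_{\ell+1}$, finish the proof. ∎

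## 6 PROOFS

### 6.1 Fixed point equations

We use the classical scaling argument for concave monotone maps (Krasnosel'skii, 1964).

**Lemma 6.1.** *Let $n\ge1$.*

*i) The equation $\gamma=\rho\Psi(\gamma)$ has a unique solution $\gamma(\rho)$. If $0\le\gamma\le\rho\Psi(\gamma)$, then $\gamma\le\gamma(\rho)$.*

*ii) If $\rho\le\rho'$, then $0\le R(q_t(\rho))-R(q_t(\rho'))\le(1-\rho/\rho')/(2\eta)$.*

*Proof.* The map $\Psi$ is continuous, bounded, nondecreasing and concave. Iteration from $0$ gives a positive solution $\bar\gamma$ of $\gamma=\rho\Psi(\gamma)$. Since $\Psi(0)\ge\eta\Psi(\bar\gamma)$, concavity gives, for $s\ge1$,
$$\Psi(s\bar\gamma)\le s\Psi(\bar\gamma)-(s-1)\Psi(0)\le\big(s-(s-1)\eta\big)\Psi(\bar\gamma).$$
Suppose $\gamma\le\rho'\Psi(\gamma)$ and $s:=\max_t\gamma_t/\bar\gamma_t\ge1$. Then $s\le(\rho'/\rho)(s-(s-1)\eta)$, that is,
$$(1-1/s)\,\eta\le1-\rho/\rho'.$$
Taking $\rho'=\rho$ proves (i).

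For (ii), part (i) gives $\gamma(\rho)\le\gamma(\rho')$. Take $\gamma=\gamma(\rho')$ above, so that $q_t(\rho)\ge q_t(\rho')/s$. Concavity of $\Phi$ on $\mathbb R_+$ gives $R(q/s)-R(q)\le(1-1/s)/2$. ∎

### 6.2 Bayes risk: proof of Theorem 1(ii)

Lemma 5.1 applies to $\xi=\mu_t$ and $\mathcal F=\mathcal F_\ell$, with $\Delta=\Delta_t^\ell:=p_t^{\ell+1}-p_t^\ell$.

Add to task $t$ a new unlabeled point with its side observation. This can only increase the mean square of the posterior mean of an old label. Afterwards, the old unlabeled points and the new one are exchangeable. Hence Lemma 5.1(ii) gives
$$\nu_t^\ell\le n_t+(N_t-n_t)\big[(1+\delta)F(p_t^\ell)+2\theta+4\Delta_t^\ell/\delta\big].\tag{5}$$

Write bars for averages over $\ell=0,\dots,J-1$. By telescoping, $\bar\Delta_t\le\Lambda/J$, and the average of $\nu_t^{\ell+1}$ is at most $\bar\nu_t+N_t/J$. Note that $\theta D\le J$ and $D/(\delta J)\le J$. Average Lemma 5.2 and (5), using concavity. For some $E\le C(J+T/\delta)$ and $\gamma_t:=(1+2\delta)(\bar\nu_t+E)/D$, we obtain
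$$\bar p_t\le G_t(\gamma)+E/D,\qquad \bar\nu_t\le n_t+(1+\delta)(N_t-n_t)F(\bar p_t)+E .$$

By (3), $E\le C\sqrt{TD}/\delta\le C\delta^2n/C_0$. For large $C_0$, all additive errors are absorbed by $\delta n_t$, and
$$\gamma\le(1+2\delta)(1+\delta)\Psi(\gamma)\le(1+4\delta)\Psi(\gamma).$$
Lemma 6.1 gives $\bar p_t\le q_t(1+4\delta)+E/D$.

Additional information cannot increase the Bayes risk. By Lemma 5.1(i) and Jensen's inequality,
$$R_t^*\ge R(\bar p_t)-\tfrac12\sqrt{\Lambda/J}\ge R\big(q_t(1+4\delta)\big)-\sqrt{E/D}-\tfrac12\sqrt{\Lambda/J}.$$
Since $n\le\Lambda D$, condition (3) makes the last two terms sum to at most $\delta$. ∎

### 6.3 Optimal algorithm: proof of Theorem 1(i)

The classifiers are unchanged when the data of a task are rescaled, so take $\sigma_t=1$. In task $t$ write $Y=V\mu_t^\top+Z$, and set
$$x_k=\langle\mu_t,a_k\rangle,\qquad y_k=\langle V,b_k\rangle .$$
Let $P_k$ be the projection onto the span of $a_1,\dots,a_k$.

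**Gaussian representation.** On an enlarged probability space there are standard Gaussian vectors $h_k\in\mathbb R^m$ and $g_k\in\mathbb R^D$, one pair per task and round, such that
$$(I-Q_{k-1})Za_k=(I-Q_{k-1})h_k,\qquad (I-P_k)Z^\top b_k=(I-P_k)g_k.\tag{6}$$
Each is independent of all label vectors and of everything generated before it.

To see this, reveal the products $Za_k$ and $Z^\top b_k$ in the order of the algorithm. Let $P,Q$ be the current projections of a task. By induction, given the past and the labels, the blocks $(I-Q)Z(I-P)$ of the different tasks are independent standard Gaussians on their subspaces. Each new direction is determined by the past and orthogonal to the earlier ones. The left sides of (6) are therefore standard Gaussian on the indicated subspaces, and independent of the blocks that remain. Complete them with independent Gaussians on the orthogonal complements.

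Define
$$c_k=x_kV+h_k,\qquad d_k=y_k\mu_t+g_k .$$
By (6), $d_k-Y^\top b_k$ lies in the range of $P_k$. Thus $d_k\in S_k$, although the algorithm cannot compute $d_k$. The normalized initial sum is likewise $d_0=y_0\mu_t+g_0\in S_0$, with $y_0=\sqrt{n_t'}$ and $g_0$ an independent standard Gaussian. We track
$$\gamma_t^{(k)}=\frac1D\sum_{j=0}^ky_j^2=\frac{n_t'+\|Q_kV\|^2}{D}.$$

**A good event.** Put $\varepsilon^2=c_0\delta^2n/D$. We first choose $c_0=c_0(\Lambda)$ small and then $C_0$ large. By (3),
$$\varepsilon\le\delta\sqrt{c_0\Lambda},\qquad \Lambda D\varepsilon^2\ge n_0\varepsilon^2\ge\frac{c_0C_0^2}{48}\frac{TK}\delta,\qquad (\delta n)^2\ge\frac{C_0^2}{4}\frac{TKD}{\delta}.\tag{7}$$
Let $\varphi(z)=1-(1-\tanh z)^2$, which is $4$-Lipschitz. With probability at least $1-\delta$, the following hold in all tasks.

**(a)** As vectors indexed by $1\le k\le K$, $\|\hat x-x\|\le\varepsilon$ and $\|\hat y-y\|\le\varepsilon\sqrt m$. Also $|\hat\sigma^2-1|\le\varepsilon$ and $\sum_k\|Q_{k-1}h_k\|^2\le\varepsilon^2m$.

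**(b)** Whenever a fresh mean is projected onto $S_k$, the result is within $\varepsilon$ of $\Pi_{S_k}\mu_t$.

**(c)** The $D\times T(K+1)$ matrix $\Xi$ whose columns are all the vectors $g_k/\sqrt D$ satisfies $\|\Xi\|\le1+\varepsilon$ and $\|\Pi_{\operatorname{span}\mu}\Xi\|\le\varepsilon$.

**(d)** With $\tilde h_i=V_i(h_{1i},\dots,h_{Ki})$,
$$\sup_{|s|\le4\Lambda,\ \|\omega\|\le4\Lambda}\Big|\sum_{i\le m}\varphi(s+\langle\omega,\tilde h_i\rangle)-m\,\mathbb E\varphi(s+\langle\omega,\tilde h_1\rangle)\Big|\le\delta n .$$

Indeed, the four squared quantities in (a) have means at most $K/n_0$, $mK/n_0$, $2/D$ and $K^2\le mK/n_0$. By Markov's inequality, (a) fails in some task with probability at most $CTK/(n_0\varepsilon^2)$.

In (b), $n_0$ times the squared error is conditionally $\chi^2$ with at most $3TK$ degrees of freedom. The total failure probability is at most $2TK\,2^{3TK/2}e^{-n_0\varepsilon^2/4}$.

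For (c), a $p\times p'$ standard Gaussian matrix has norm above $\sqrt p+\sqrt{p'}+s$ with probability at most $e^{-s^2/2}$. Take $s=\varepsilon\sqrt D/2$.

In (d), the $\tilde h_i$ are i.i.d. standard Gaussian vectors. Symmetrization and contraction bound the mean of the supremum by $C\sqrt{mK}$. The Gaussian Poincaré inequality bounds its variance by $Cm$. The total failure probability is at most $CTKD/(\delta n)^2$.

By (7), each of the four failure probabilities is at most $\delta/4$. The rest of the proof is deterministic on this event.

**From labels to means.** Fix $0\le k\le K$, and write $\gamma=\gamma^{(k)}$ and $G=G_t(\gamma)$. For each task $s$, form the vector
$$(D\sqrt{\gamma_s})^{-1}\sum_{j=0}^ky_jd_j\in S_k$$
from the variables of that task. These vectors are the columns of $\mu D_\gamma^{1/2}+\Xi O$, where $O$ has orthonormal columns.

Let $c$ attain the minimum in (2), and put $z=\mu_t-\mu D_\gamma^{1/2}c$. Then $z\in\operatorname{span}\mu$ and $\|c\|^2=\langle\mu_t,A(I+A)^{-2}\mu_t\rangle\le G$. By (c),
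$$\operatorname{dist}(\mu_t,S_k)^2\le\|z-\Xi Oc\|^2\le\|z\|^2+2\varepsilon\|z\|\|c\|+(1+\varepsilon)^2\|c\|^2\le M_{tt}-G+C\varepsilon\sqrt G .$$
Hence $\|\Pi_{S_k}\mu_t\|\ge\sqrt G-C\varepsilon$. If $u$ is the fresh mean projected onto $S_k$, then (b) gives
$$\frac{\langle\mu_t,u\rangle}{\|u\|}\ge\|u\|-\varepsilon\ge\sqrt{G_t(\gamma^{(k)})}-C\varepsilon.\tag{8}$$

**From means to labels.** Fix $1\le k\le K$. Restrict $x$ and $\hat x$ to their first $k$ entries, and put $p=\|x\|^2\le\Lambda$ and $\omega=\hat x/\hat\sigma^2$. By (a), $\|\omega-x\|\le C\varepsilon$. By (6),
$$\hat c_j-c_j=\hat x_j\sum_{1\le i<j}\hat y_ib_i-x_j\sum_{1\le i<j}y_ib_i-Q_{j-1}h_j .$$
Since $\sum_{i\ge1}y_i^2\le m$, (a) gives $\sum_j\|\hat c_j-c_j\|^2\le C\varepsilon^2m$. Therefore
$$\Big\|\sum_j\omega_j(\hat c_j-c_j)\Big\|\le C\varepsilon\sqrt m\,\|\omega\| .$$

The vector $f_k$ lies in the range of $Q_k$. The Lipschitz bound on $\varphi$, and then (d) with $s=\langle\omega,x\rangle$, give
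$$\begin{aligned}\|Q_kV\|^2&\ge m-\|V-f_k\|^2=\sum_i\varphi\Big(V_i\sum_j\omega_j\hat c_{ji}\Big)\\&\ge m\,\mathbb E_h\varphi(\langle\omega,x+h\rangle)-Cm\varepsilon\|\omega\|-\delta n ,\end{aligned}$$
where the expectation is over an independent $h\sim\mathcal N(0,I_k)$ only.

In the channel $c=vx+h$ with a uniform sign $v$, the posterior mean is $\tanh\langle x,c\rangle$. By orthogonality,
$$\mathbb E_h\varphi(\langle\omega,x+h\rangle)=F(p)-\mathbb E\big(\tanh\langle\omega,c\rangle-\tanh\langle x,c\rangle\big)^2\ge F(p)-C\varepsilon^2 .$$
As $F(p)\ge p/(1+\Lambda)$, we also have $C\varepsilon\|\omega\|\le\delta F(p)+C\varepsilon^2/\delta$.

The projected mean of round $k$ lies in the span of $a_1,\dots,a_k$. So (8) gives $\sqrt p\ge G_t(\gamma^{(k-1)})^{1/2}-C\varepsilon$, and hence
$$F(p)\ge(1-\delta)F(G_t(\gamma^{(k-1)}))-C\varepsilon^2/\delta .$$
Altogether,
$$\|Q_kV\|^2\ge(1-2\delta)\,m\,F(G_t(\gamma^{(k-1)}))-Cm\varepsilon^2/\delta-\delta n .$$
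We have $N_t-n_t\le m\le\Lambda D$, and $Cm\varepsilon^2/\delta\le\delta n$ for small $c_0$. Adding $n_t'$ yields
$$\gamma^{(k)}\ge(1-3\delta)\,\Psi(\gamma^{(k-1)}).\tag{9}$$

**Convergence.** Let $\bar\gamma=\gamma(1-4\delta)$. Initially $\gamma^{(0)}\ge\eta\bar\gamma$. If $\gamma^{(k-1)}\ge s\bar\gamma$ with $s\le1$, then (9) and concavity give
$$\gamma^{(k)}\ge\frac{1-3\delta}{1-4\delta}\,s\bar\gamma\ge e^\delta s\bar\gamma .$$
Since $\eta\ge n/(\Lambda D)\ge T/D\ge e^{-K\delta}$, we obtain $\gamma^{(K)}\ge\bar\gamma$.

The error on task $t$ is $1-\Phi(\langle\mu_t,\hat u_t\rangle/\|\hat u_t\|)$. By (8) it is at most $R(q_t(1-4\delta))+C\varepsilon$, and $C\varepsilon\le\delta$. ∎

### 6.4 Few labels: proof of Theorem 2

For large $D$, the choice of parameters gives $T/L^2\le r\le2T/L^2$ and
$$T\le r^2\le Tm,\qquad \frac mD\le\frac1L,\qquad \frac{n^2T}{Dr^2}\le\frac1L.\tag{10}$$

**Part (i).** Since $r=o(T)$ and $T\le D$, both $B^\top B/D$ and $WW^\top/T$ are $I_r+o_P(1)$ in norm (Vershynin, 2018, Section 4.6). So $\|\mu_t\|^2\to\lambda$ uniformly, and the nonzero eigenvalues of $\mu\mu^\top$ are $(1+o_P(1))\lambda T/r$.

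Let $\gamma^\circ$ have all entries equal to $mF(\lambda/2)/D$. Since $mT/(Dr)\to\infty$, (1) gives $G_t(\gamma^\circ)\to\lambda$ uniformly. Hence $\gamma^\circ\le\Psi(\gamma^\circ)$ with probability tending to one. Lemma 6.1 then gives $G_t(\gamma^\circ)\le q_t(1)\le\|\mu_t\|^2$.

**Part (ii).** Maximize the likelihood of the unlabeled points over all pairs $(B,W)$ with $\max_t\|\mu_t\|^2\le2\lambda$, breaking ties uniformly. The truth is a candidate with probability tending to one.

For a given candidate, let $1-H_t^2$ be the Hellinger affinity between its law and the true law of an unlabeled point of task $t$. By Markov's inequality, its likelihood reaches that of the truth with probability at most $\exp(-m\sum_tH_t^2)$. There are at most $2^{r(D+T)}$ candidates. With probability tending to one, the maximizer $\hat\mu$ therefore satisfies
$$\sum_tH_t^2\le r(D+T)/m=O(T/L).$$
By symmetry between tasks, $H_1\to0$ in probability.

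The affinity is a continuous function of the Gram matrix of $(\mu_1,\hat\mu_1)$, and equals one only if $\hat\mu_1=\pm\mu_1$. By compactness, $\min_\pm\|\hat\mu_1\pm\mu_1\|\to0$ in probability. The inner product of $\hat\mu_1$ with the labeled mean of task 1 is $\langle\hat\mu_1,\mu_1\rangle+O_P(n^{-1/2})$, which determines the sign. The resulting linear classifier has error $R(\lambda)+o_P(1)$.

**Part (iii).** We use Schramm and Wein (2022, Theorem 2.2 and Section 2.5). Suppose one observes $X+Z$ with independent standard Gaussian noise, and $x$ is a function of $X$. Then every polynomial $f$ of degree at most $k$ satisfies
$$\frac{(\mathbb E[fx])^2}{\mathbb Ef^2}\le\sum_{p=0}^k\frac1{p!}\sum_{e_1,\dots,e_p}\kappa(x,X_{e_1},\dots,X_{e_p})^2,\tag{11}$$
where $\kappa$ is the joint cumulant.

Multiply each labeled point by its label. The observed labels are then independent of the rest, so we may condition on them and set $V_{ti}=1$ for those points. Count the new point as unlabeled, and take $x=V_{\rm new}$. This is a function of $X$, because $r$ is odd and so $\mu_1\neq0$. The term $p=0$ vanishes. For $e=(t,i,j)$,
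$$X_e=\sqrt{\lambda/(Dr)}\sum_{a\in[r]}V_{ti}B_{ja}W_{at}.$$

Expand the cumulant over $a_1,\dots,a_p$. Each term is a cumulant of $p+1$ products of signs. By the moment formula for cumulants, its absolute value is at most $(p+1)^p$. It vanishes unless both conditions below hold, in which case we call $(a_l)$ *admissible*:

- every random sign occurs an even number of times;
- the products are connected through shared random signs.

The products that share a sign with $x$ also share it with each other. So the $p$ products other than $x$ are themselves connected.

Fix $(e_l)$ having an admissible sequence. Suppose it involves $\tau$ tasks, $d$ coordinates and $u$ unlabeled points, with $p_U$ entries on unlabeled points and $p_L=p-p_U$ on labeled ones. Take an admissible sequence with the largest number $\rho$ of distinct values. Four constraints hold.

1. Every $B_{ja}$ that occurs does so at least twice, so $d\le p/2$.
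2. The new point occurs, and every other unlabeled point that occurs does so at least twice. So $z:=(p_U+1)/2-u\ge0$.
3. The bipartite graph on tasks and values of $a$, with an edge for each distinct $W_{at}$, is connected and has at most $p/2$ edges. So $\tau-1\le p/2-\rho$.
4. The bipartite graph on unlabeled points and values of $a$, with an edge for each unlabeled entry, is connected. Indeed, products sharing an entry of $B$ or $W$ have the same $a$. So $\rho\le p_U-u+1=(p_U+1)/2+z$.

The *pattern* of $(e_l)$ records which entries share a task, a point or a coordinate, and which lie on labeled, unlabeled or new points. There are at most $(3p^3)^p$ patterns. Each has at most $D^dT^{\tau-1}m^{u-1}n^{p_L}$ realizations, and each realization has at most $p^pr^\rho$ admissible sequences. By the four constraints and (10),
$$\begin{aligned}
\frac{D^dT^{\tau-1}m^{u-1}n^{p_L}r^{2\rho}}{(Dr)^p}
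&\le D^{-p/2}\Big(\frac{r^2}T\Big)^{\rho-p/2}m^{u-1}n^{p_L}\\
&\le\Big(\frac mD\Big)^{p_U/2}\Big(\frac{n^2T}{Dr^2}\Big)^{p_L/2}\Big(\frac{r^2}{Tm}\Big)^{z+1/2}\le L^{-p/2}.
\end{aligned}$$
The right side of (11) is thus at most $\sum_{p=1}^k(12\lambda p^7/\sqrt L)^p$. For $k\le L^{1/15}$ this is $O(L^{-1/30})$. ∎

## 7 CONCLUSION

Once each task has somewhat more than $\sqrt{TD}$ labels, the Bayes risk predicted for known task correlations can be attained in nearly linear time without knowing them. With polynomially fewer labels, low-degree methods can fail completely while the same risk remains statistically attainable. We leave open whether the logarithm in (3) can be removed, and whether the hardness persists when $N_t$ is proportional to $D$.

## A Proof of Corollary 2

**Limit of the fixed point.** Let $\Psi^\infty$ be the map in the corollary. Its largest fixed point $\gamma^*$ exists by monotone iteration from $(\alpha_t)$. We claim that $\gamma(\rho)\to\gamma^*$ when $n\ge1$, $D\to\infty$ and $\rho\to1$.

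Every limit point is a fixed point of $\Psi^\infty$, so it is at most $\gamma^*$. Conversely, let $0<s<1$ and $\gamma_t^*>0$. Then $\Psi_t^\infty(s\gamma^*)>s\gamma_t^*$. If $\eta_t>0$, this follows from concavity. Otherwise $G_t(\gamma^*)>0$, so (1) gives $G_t(s\gamma^*)>sG_t(\gamma^*)$, and $F$ is concave and strictly increasing. Thus $s\gamma^*\le\rho\Psi(s\gamma^*)$ eventually, and Lemma 6.1 proves the claim.

**Lower bound.** Give each task $n^+=\lceil D^{2/3}\rceil$ extra labeled points. Apply Theorem 1(ii) with $\delta=D^{-1/20}$, together with the claim.

**Upper bound.** The function $G_t$ depends only on the component of $t$, so discard the other tasks. Take $\sigma_t=1$. We show that the extra labeled points can be simulated, up to $o(1)$ in total variation, by spending $m=\lfloor\kappa D\rfloor$ points per task, for any small fixed $\kappa>0$.

We construct, for every task $s$, a statistic
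$$\xi_s=\mu_s+g_s/y_s+e_s,\qquad \|e_s\|=O_P(D^{-1/2}).\tag{12}$$
Here $y_s$ is a known number with $y_s^2\asymp D$. The $g_s$ are independent standard Gaussian vectors, independent of $\mu$ and of the unspent data.

Start from a task with $\eta_s>0$, where the mean of $V_iY_i$ over $m$ labeled points has this form. Proceed along a spanning tree. Suppose $\xi_s$ is built and $M_{ss'}\ne0$. For $a=\xi_s/\|\xi_s\|$,
$$\langle\mu_{s'},a\rangle=x+O_P(D^{-1/2}),\qquad x:=\frac{M_{ss'}}{(M_{ss}+D/y_s^2)^{1/2}} .$$
Let $Y=V\mu_{s'}^\top+Z$ contain $m$ points of task $s'$, and put $b=Ya/\|Ya\|$. Then
$$\langle V,b\rangle=y_{s'}+O_P(1),\qquad y_{s'}:=x\sqrt{m/(1+x^2)}.$$
As in (6), $(I-aa^\top)Z^\top b=(I-aa^\top)g_{s'}$ for a fresh standard Gaussian $g_{s'}$. Therefore
$$\xi_{s'}=xa+(I-aa^\top)Y^\top b/y_{s'}$$
satisfies (12).

Add to each $\xi_s$ independent Gaussian noise of covariance $(1/n^+-1/y_s^2)I$. Since $\sqrt{n^+}\|e_s\|\to0$ in probability, deleting the $e_s$ changes the joint law of these vectors, $\mu$ and the unspent data by $o(1)$ in total variation. Without $e_s$, the vector has law $\mathcal N(\mu_s,I/n^+)$ given $\mu$. By sufficiency of the sample mean, it can be expanded into $n^+$ independent labeled points of task $s$.

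Let $\kappa\to0$ slowly enough that the total variation error still vanishes. Theorem 1(i) and the claim give $\limsup R_t^*\le R(G_t(\gamma^*))$. ∎
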